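\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}\newtheorem{rmk}[thm]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathrm{A}}
\DeclareMathOperator{\clip}{clip}

\title{\textbf{Minimax CVaR learning under\\heavy-tailed losses and gradients}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional value-at-risk (CVaR) of a convex loss can be minimized when both the losses and their gradients may be heavy-tailed. For risk level $\alpha$, confidence $1-\delta$ and sample size $n$, let $\eps=\sqrt{\log(1/\delta)/(\alpha n)}$. We give a single-pass algorithm that asks nothing of the loss values beyond integrability. It attains the accuracy of ordinary risk minimization on $\alpha n$ tail observations, at a risk level within a factor $1\pm O(\eps)$ of $\alpha$. At level $\alpha$ itself, it is minimax optimal up to absolute constants for every integrable tail envelope of the gradients and every bound on the quantile spread of the loss. The two kinds of heavy tails interact. With bounded gradients, the tails of the loss cost nothing. With finite-variance gradients, the optimal rate deteriorates from $n^{-1/2}$ to $n^{-1/4}$ as the spread of the loss grows.
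\end{abstract}

\section{Introduction}

A learner must commit to a parameter before seeing the data on which it will be judged, and so must decide which feature of the future loss distribution to make small. Write $\ell(w;z)$ for the loss of parameter $w\in\W\subseteq\R^d$ on observation $z$, and $Z$ for a random observation. The usual choice is the risk $\E\,\ell(w;Z)$. When rare large losses matter more than typical ones, a standard replacement is the \emph{conditional value-at-risk} (CVaR), the mean of the worst $\alpha$-fraction of outcomes:
\begin{equation}\label{eq:cvar}
C_\alpha(w):=\frac1\alpha\int_0^\alpha V_u(w)\,du,\qquad V_u(w):=\inf\{v:\PP\{\ell(w;Z)>v\}\le u\}.
\end{equation}

Holland and Haress \cite[Thm.~4]{HH20} bounded the excess CVaR of a gradient-based learner for convex losses whose values may be heavy-tailed. Their bound holds with confidence $1-3\delta$ and has order $\alpha^{-1}\sqrt{\log(1/\delta)/n}$. It requires finite variance of the loss, two-sided regularity of its distribution function near $V_\alpha(w)$, and a uniform Lipschitz constant in $w$. The last condition excludes heavy-tailed gradients, a case they leave open. This paper removes all three conditions and finds the optimal rate.

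\paragraph{Our contributions}
Let $\W$ have diameter at most $\Delta$, and put
\begin{equation}\label{eq:eps}
\eps:=\sqrt{\frac{\log(1/\delta)}{\alpha n}},\qquad B:=V_{\alpha/2}(w_0)-V_{3\alpha/2}(w_0),
\end{equation}
where $w_0\in\W$ is the initial point. We call $B$ the \emph{spread} of the loss. The learner is not told its value. We obtain the following.
\begin{itemize}
\item A single-pass algorithm whose excess CVaR, at some level $\beta=\alpha(1\pm O(\eps))$, has a bound that involves neither the dimension nor the distribution of the loss values (Algorithm~\ref{alg:main}, Theorem~\ref{thm:main}).
\item A guarantee at level $\alpha$ itself, with a matching lower bound for every gradient tail envelope (Theorems~\ref{thm:main} and~\ref{thm:lower}). For gradients with $L^p$ norm at most $\lambda$, where $1\le p\le\infty$, the minimax excess CVaR is of order
\begin{equation}\label{eq:rate}
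\frac{\lambda\Delta}{\alpha^{1/p}}\,\eps^{\min\{1,\,2-2/p\}}+\min\Big\{B\eps,\ \frac{\lambda\Delta}{\alpha^{1/p}}\,\eps^{1-1/p}\Big\},
\end{equation}
with absolute constants (Corollary~\ref{cor:moments}). The case $p=\infty$ already improves the bound of \cite{HH20} by a factor of order at least $1/\sqrt\alpha$.
\item A variant that needs neither the moment order nor the scale of the gradients, at a doubly logarithmic cost in the range of scales considered (Theorem~\ref{thm:adapt}).
\end{itemize}

\paragraph{Review of related work}
Two lines of work are closest. The first concerns CVaR learning. Soma and Yoshida \cite{SY20} analyse stochastic gradient methods for bounded Lipschitz losses. In that setting, Levy et al.\ \cite{LCDS20} reach the order $1/\sqrt{\alpha n}$ in expectation, up to logarithmic factors, and prove a lower bound of this order. Mansouri \cite{M26} studies the private version of the problem. Unbounded losses are treated in \cite{HH20}, and for spectral risks in \cite{HH21}. Meng and Gower \cite{MG23} allow square-integrable Lipschitz constants and give bounds in expectation. Mulumudi et al.\ \cite{MMAR26} obtain dimension-dependent rates under moment conditions on the loss, and isolate an error term caused by estimating the quantile. Section~\ref{sec:compare} compares the bounds.

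The second line concerns truncated or clipped gradient methods for the ordinary risk under heavy-tailed noise \cite{NNTJ19,GDG20,LZ23,L25,Z26}. With $p\le2$ moments, the rate there is $n^{-(1-1/p)}$, which corresponds to the first term of \eqref{eq:rate}. The second term has no counterpart for the risk. To our knowledge, this term and the guarantee at a nearby level are new. We credit the borrowed proof devices where they are used.

\section{Theoretical analysis}

Section~\ref{sec:prelim} fixes notation and the one tail condition. Section~\ref{sec:sub} studies a clipped stochastic gradient sub-process, from which Section~\ref{sec:learn} builds the learner. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:adapt} treats an unknown gradient scale.

\subsection{Preliminaries}\label{sec:prelim}

The set $\W\subset\R^d$ is compact and convex, with Euclidean diameter at most $\Delta$. The loss is real-valued and jointly measurable, with $\E|\ell(w_0;Z)|<\infty$. It is convex in $w$, with a measurable sub-gradient $g$:
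\[
\ell(u;z)\ge\ell(w;z)+\langle g(w;z),u-w\rangle,\qquad u,w\in\W.
\]
Write $\xi_w:=\|g(w;Z)\|$. The learner receives $3n$ independent copies of $Z$. Throughout, $0<\alpha\le1/2$, $0<\delta\le1/8$ and $\alpha n\ge\log(1/\delta)$, so that $\eps\le1$. The symbol $\lesssim$ hides an absolute constant.

For an integrable random variable $X$ and $\beta\in(0,1)$, define $V_\beta[X]$ and $C_\beta[X]$ as in \eqref{eq:cvar}. We use the standard facts \cite{AT02,RU02} that $C_\beta[\cdot]$ is monotone, positively homogeneous and subadditive, and that
\begin{equation}\label{eq:RU}
\beta\,C_\beta[X]=\min_{v\in\R}\{\beta v+\E[X-v]_+\}.
\end{equation}
None of these requires a continuous distribution. The excess CVaR is
\[
\Ex_\beta(w):=C_\beta(w)-C_\beta^*,\qquad C_\beta^*:=\inf_{w\in\W}C_\beta(w).
\]
Our tail condition concerns only the gradients, and has one parameter $G>0$.
\begin{itemize}
\item[$\A(G)$.] For every $w\in\W$, \quad $\E\big[\xi_w\min\{\xi_w,G/\eps\}\,\one\{\xi_w>G\}\big]\le\alpha G^2$.
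\end{itemize}
One may read $G$ as an effective Lipschitz constant. The condition is trivially true if $\xi_w\le G$, and it holds for some $G$ whenever $\sup_w\E\xi_w<\infty$. It is imposed separately at each $w$, and it remains true when $G$ is increased.

Replacing $\W$ by $\W/\Delta$ and $\ell(w;z)$ by $\ell(\Delta w;z)/(G\Delta)$ gives $G=\Delta=1$. We call these \emph{normalized units}. The algorithms, the lemmas and the proof of the main theorem are written in them.

\begin{lem}[Gradients and loss differences]\label{lem:tail}
Assume $\A(1)$. Let $\zeta$ be either $\xi_w$ or $|\ell(w;Z)-\ell(w';Z)|$, where $w,w'\in\W$. For every $1\le s\le1/\eps$ and every event $F$,
\[
\PP\{\zeta>s\}\le\frac{2\alpha}{s^2},\qquad \E[\zeta\one\{\zeta>s\}]\le\frac{2\alpha}{s},\qquad \E[\min\{\zeta,1/\eps\}^2\one_F]\le\PP(F)+2\alpha.
\]
Moreover, $\Ex_\alpha(w)\le3$ for all $w\in\W$.
\end{lem}
\begin{proof}
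Convexity gives
\begin{equation}\label{eq:diff}
|\ell(w;Z)-\ell(w';Z)|\le\|w-w'\|\max\{\xi_w,\xi_{w'}\}.
\end{equation}
The function $\psi(y)=y\min\{y,1/\eps\}\one\{y>1\}$ is nondecreasing, so $\E\psi(\zeta)\le2\alpha$. On $\{\zeta>s\}$ we have $\psi(\zeta)\ge s\zeta\ge s^2$, and always $\min\{\zeta,1/\eps\}^2\le1+\psi(\zeta)$. This proves the three inequalities. Finally, for the loss difference $\zeta$, subadditivity and \eqref{eq:RU} give $C_\alpha(w)-C_\alpha(w')\le C_\alpha[\zeta]\le1+\E[\zeta-1]_+/\alpha\le3$.
\end{proof}

\subsection{Robust estimation of the optimal tail value}\label{sec:sub}

Define
\[
H(w,v):=\E[\ell(w;Z)-v]_+,\qquad \Phi(v):=\min_{w\in\W}H(w,v),\qquad D(v):=\Phi(v)-H(w_0,v).
\]
By \eqref{eq:diff} and the tail condition, $H(\cdot,v)$ and $C_\beta(\cdot)$ are finite and Lipschitz, so they attain their minima. The function $H$ is jointly convex, hence $\Phi$ is convex. By \eqref{eq:RU},
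\[
\beta C_\beta^*=\min_{v\in\R}\{\beta v+\Phi(v)\}.
\]
We call a minimizer a \emph{$\beta$-optimal threshold}.

Integrability of the loss does not give any rate for estimating $\Phi(v)$. The difference $D(v)$, however, involves only differences of losses, and Lemma~\ref{lem:tail} controls those. Algorithm~\ref{alg:sgd} estimates $D(v)$ when its threshold is frozen at $v$. When the threshold may move in a short interval, it serves as a learner. Here $\Pi$ is Euclidean projection, and $\clip(y)$ is the projection of a scalar or vector $y$ onto the centred ball of radius $1/\eps$.

\begin{algorithm}[ht]
\caption{Clipped sub-process $\mathtt{SGD}(T,K,v_1)$, in normalized units.}\label{alg:sgd}
\textbf{inputs:} $T$ fresh observations $Z_1,\dots,Z_T$, a closed interval $K$, and $v_1\in K$.

\smallskip
Set $w_1=w_0$. For $t=1,\dots,T$, compute
\begin{align*}
I_t&=\one\{\ell(w_t;Z_t)>v_t\}, & \tilde g_t&=I_t\clip(g(w_t;Z_t)),\\
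v_{t+1}&=\Pi_K\big(v_t+\eps(I_t-\alpha)\big), & w_{t+1}&=\Pi_\W(w_t-\eps\tilde g_t),
\end{align*}
and $h_t=[\ell(w_t;Z_t)-v_t]_+-[\ell(w_0;Z_t)-v_t]_+$.

\smallskip
\textbf{return:} $\bar w=T^{-1}\sum_{t=1}^Tw_t$ and $\widehat D=T^{-1}\sum_{t=1}^T\clip(h_t)$.
\end{algorithm}

Let $\E_t$ denote expectation given everything before $Z_t$. Set $\pi_t:=\E_tI_t$ and $\gamma_t:=\E_t[I_tg(w_t;Z_t)]$. For fixed $(u,v)$ we have $[\ell(u;Z_t)-v]_+\ge I_t(\ell(u;Z_t)-v)$. Applying the sub-gradient inequality and integrating over $Z_t$ gives
\begin{equation}\label{eq:subgrad}
H(w_t,v_t)-H(u,v)\le\langle\gamma_t,w_t-u\rangle-\pi_t(v_t-v)\qquad\text{for all }(u,v)\in\W\times\R.
\end{equation}
Take any $\beta\in(0,1)$, a $\beta$-optimal threshold $v^*$, and a point $w^*$ attaining $\Phi(v^*)$. Since $C_\beta$ is convex and $\beta C_\beta(w_t)\le\beta v_t+H(w_t,v_t)$, summing \eqref{eq:subgrad} yields
\begin{equation}\label{eq:key}
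0\le T\beta\,\Ex_\beta(\bar w)\le\sum_t\langle\gamma_t,w_t-w^*\rangle+\sum_t(\beta-\pi_t)(v_t-v^*).
\end{equation}
This holds for all $\beta$ on every sample path, so $\beta$ may depend on the data. The next lemma bounds the right-hand side through the observable quantity
\[
Q:=\sum_{t=1}^T\big(I_t+\|\tilde g_t\|^2\big).
\]
It allows the true gradient scale to exceed the one used by the algorithm, which will be needed in Section~\ref{sec:adapt}.

\begin{lem}[Good sub-process event]\label{lem:run}
Assume $\A(G_*)$ for some $G_*\ge1$. Let $K$ have length at most $9$, let $x\ge1$, and put $M:=\eps(Q+\alpha T)+x/\eps$. With probability at least $1-9e^{-x}$, the following hold.
\begin{itemize}
\item[(a)] We have
\[
\Big|\sum_t(I_t-\pi_t)\Big|\lesssim M,\qquad \sup_{v\in K}\sum_t(\alpha-\pi_t)(v_t-v)\lesssim M,\qquad \sup_{u\in\W}\sum_t\langle\gamma_t,w_t-u\rangle\lesssim G_*M.
\]
\item[(b)] Suppose that $G_*=1$, that $\sup_w\PP\{\ell(w;Z)>v_1\}\le4\alpha$, and that $K$ is $\{v_1\}$ or $[v_1-7,v_1+2]$. Then
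\[
\sum_t\pi_t\lesssim\alpha T+\frac x\eps,\qquad Q\lesssim\alpha T+\frac{x}{\eps^2},\qquad M\lesssim\alpha T\eps+\frac x\eps.
\]
\item[(c)] Under the conditions of (b) with $K=\{v_1\}$, we have $|\widehat D-D(v_1)|\lesssim\alpha\eps+x/(\eps T)$.
\end{itemize}
\end{lem}
\begin{proof}
We use the standard inequalities \eqref{eq:mart}--\eqref{eq:ogd} recalled in the appendix. There are nine one-sided applications of \eqref{eq:mart} or \eqref{eq:mult}, and each fails with probability at most $e^{-x}$.

(a) Let $\bar Q:=\sum_t(\pi_t+\E_t\|\tilde g_t\|^2)$. Applying \eqref{eq:mult} to $\eps^2(I_t+\|\tilde g_t\|^2)/2\in[0,1]$ gives
\begin{equation}\label{eq:QQ}
\bar Q\le2Q+8x/\eps^2,\qquad Q\le2\bar Q+8x/\eps^2.
\end{equation}
In particular $\eps\bar Q\lesssim M$. The first claim follows from \eqref{eq:mart} with $X_t=\pm\eps I_t$.

For the second claim, write
\[
\sum_t(\alpha-\pi_t)(v_t-v)=\sum_t(\alpha-I_t)(v_t-v)+\sum_t(I_t-\pi_t)(v_t-v_1)+(v_1-v)\sum_t(I_t-\pi_t).
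\]
The first sum is $\lesssim M$ by \eqref{eq:ogd}, since $(I_t-\alpha)^2\le I_t+\alpha$. The second is $\lesssim M$ by \eqref{eq:mart} with $X_t=\eps I_t(v_t-v_1)/9$. The last term is covered by the first claim.

For the third claim we use the auxiliary sequence of Nemirovski et al.\ \cite{NJLS09}. Put $\nu_t:=\E_t\tilde g_t-\tilde g_t$, $u_1:=w_0$ and $u_{t+1}:=\Pi_\W(u_t-\eps\nu_t)$. Then
\[
\sum_t\langle\E_t\tilde g_t,w_t-u\rangle=\sum_t\langle\tilde g_t,w_t-u\rangle+\sum_t\langle\nu_t,u_t-u\rangle+\sum_t\langle\nu_t,w_t-u_t\rangle.
\]
By \eqref{eq:ogd} and $\sum_t\|\nu_t\|^2\le2Q+2\bar Q$, the first two sums are $\lesssim M$ for every $u$. The third does not involve $u$, and it is $\lesssim M$ by \eqref{eq:mart} with $X_t=-\eps\langle\tilde g_t,w_t-u_t\rangle$. It remains to bound the clipping bias. With $\xi=\|g(w_t;Z_t)\|$, we have $I_t\one\{\xi>1/\eps\}\le\eps^2\|\tilde g_t\|^2$. Together with $\A(G_*)$, this gives
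\begin{align*}
\|\gamma_t-\E_t\tilde g_t\|&\le\frac{G_*}{\eps}\E_t[I_t\one\{\xi>1/\eps\}]+\E_t[\xi\one\{\xi>G_*/\eps\}]\\
&\le G_*\eps\,\big(\E_t\|\tilde g_t\|^2+\alpha\big).
\end{align*}
These terms sum to $\lesssim G_*M$.

(b) The threshold update limits the number of exceedances, by the telescoping argument used in adaptive conformal inference \cite{GC21}. Let $I_t':=I_t\one\{v_t<v_1\}$. For either choice of $K$,
\[
v_{t+1}\ge v_t+\eps(I_t'-\alpha).
\]
Indeed, if $v_t<v_1$, the step cannot cross the upper end of $K$, so projection can only raise the result. If $v_t\ge v_1$, the threshold falls by at most $\eps\alpha$. Summing gives $\sum_tI_t'\le\alpha T+2/\eps$. Also $\pi_t\le4\alpha$ whenever $v_t\ge v_1$. Hence, by \eqref{eq:mult},
\[
\sum_t\pi_t\le4\alpha T+\sum_t\E_tI_t'\le6\alpha T+4/\eps+4x.
\]
Lemma~\ref{lem:tail} gives $\E_t\|\tilde g_t\|^2\le\pi_t+2\alpha$. The bounds on $Q$ and $M$ now follow from \eqref{eq:QQ}.

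(c) The variable $h_t$ vanishes outside an event of conditional probability at most $8\alpha$, and $|h_t|\le|\ell(w_t;Z_t)-\ell(w_0;Z_t)|$. Lemma~\ref{lem:tail} therefore gives $\E_t\clip(h_t)^2\le10\alpha$ and $\E_t|h_t-\clip(h_t)|\le2\alpha\eps$. By \eqref{eq:mart} with $X_t=\pm\eps\clip(h_t)$,
\[
\Big|\widehat D-\frac1T\sum_t\big(H(w_t,v_1)-H(w_0,v_1)\big)\Big|\le12\alpha\eps+\frac{x}{\eps T}.
\]
Finally, \eqref{eq:subgrad} and (a) give $0\le\sum_t(H(w_t,v_1)-\Phi(v_1))\lesssim M$, and (b) bounds $M$.
\end{proof}

\subsection{A CVaR-driven learning algorithm}\label{sec:learn}

\paragraph{Problems with a plug-in threshold}
By \eqref{eq:key} and Lemma~\ref{lem:run}, it suffices to find an interval of constant length that contains a $\beta$-optimal threshold for some $\beta$ near $\alpha$. The natural centre is an empirical quantile of the initial loss. With bounded gradients this works, since changing $w$ moves each quantile by at most one unit. With heavy-tailed gradients, a mass of order $\alpha\eps$ can move by $\eps^{-1/2}$ units, and if the loss distribution has a gap, the quantile moves with it. The usual regret bound over an interval that long has order $\sqrt\eps$ instead of $\eps$.

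\paragraph{A multi-scale approach}
We shrink the interval by trisection on the convex function $\alpha v+\Phi(v)$. Shrinking an interval from noisy function values is a familiar technique \cite{AFHKR13}, but each step would ordinarily need about $n$ observations to resolve slopes of order $\alpha\eps$. To avoid this, write $S(v):=\PP\{\ell(w_0;Z)>v\}$ and use the identity
\begin{equation}\label{eq:chord}
\Phi(v')-\Phi(v'')=\int_{v'}^{v''}S(v)\,dv+D(v')-D(v'').
\end{equation}
One reference sample estimates the integral for all steps at once. The error in estimating $D$ does not grow with $v''-v'$, so long intervals need few fresh observations. The whole search then costs only a constant multiple of its last step. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[ht]
\caption{CVaR learning with a multi-scale threshold search.}\label{alg:main}
\textbf{inputs:} three independent samples of size $n$, and $w_0,\alpha,\delta,\Delta,G$.
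\begin{enumerate}
\item If $\eps>1/32$, return $w_0$. Otherwise pass to normalized units.
\item From the first sample, form $\widehat S(v)=n^{-1}\sum_i\one\{\ell(w_0;Z_i)>v\}$ and $\widehat V_u=\inf\{v:\widehat S(v)\le u\}$.
\item Set $R=2/\sqrt\eps$, $J=\lceil\log_{3/2}(2R)\rceil$, $a=\max\{\widehat V_\alpha-R,\ \widehat V_{3\alpha/2}+1\}$ and $b=a+(3/2)^J$.
\item For $j=J,J-1,\dots,1$:
\begin{itemize}
\item Set $v'=(2a+b)/3$, $v''=(a+2b)/3$ and $T_j=\lfloor n/(4j^2)\rfloor$.
\item On unused points of the second sample, get $\widehat D'$ from $\mathtt{SGD}(T_j,\{v'\},v')$ and $\widehat D''$ from $\mathtt{SGD}(T_j,\{v''\},v'')$.
\item If $\int_{v'}^{v''}\widehat S(v)\,dv+\widehat D'-\widehat D''>\alpha(v''-v')$, set $a=v'$. Otherwise set $b=v''$.
\end{itemize}
\item Run $\mathtt{SGD}(n,[a-7,a+2],a)$ on the third sample.
\end{enumerate}
\textbf{return:} the average iterate $\widehat w$ of the last run, in the original units.
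\end{algorithm}

The second sample suffices because $\sum_j2T_j\le\pi^2n/12<n$. For $\eps\le1/32$ we have $J\le1/\eps$ and $n\ge4/\eps^2$. Hence $n\ge4J^2$, and $T_j\ge n/(8j^2)$ for every $j\le J$.

To state the guarantee at level $\alpha$, define, in the original units,
\[
\Lambda:=\sup_{w\in\W}C_{\alpha\eps}\big[\min\{\Delta\xi_w,\,B\}\big].
\]
Always $\Lambda\le B$, and $\Lambda\le\lambda\Delta$ if the gradients are bounded by $\lambda$. The algorithm uses neither $B$ nor $\Lambda$.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that, under $\A(G)$, the output of Algorithm~\ref{alg:main} satisfies both of the following with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] For some data-dependent level $\beta$ with $|\beta-\alpha|\le\alpha\min\{c\eps,1/4\}$,
\[
C_\beta(\widehat w)-C_\beta^*\le c\,G\Delta\sqrt{\frac{\log(1/\delta)}{\alpha n}}.
\]
\item[(ii)] At the prescribed level,
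\[
C_\alpha(\widehat w)-C_\alpha^*\le c\,(G\Delta+\Lambda)\sqrt{\frac{\log(1/\delta)}{\alpha n}}.
\]
\end{itemize}
\end{thm}

\begin{rmk}[Discussion of related procedures]
Gradient steps on the pair $(w,v)$ in \eqref{eq:RU} are the basis of \cite{HH20,SY20}. Meng and Gower \cite{MG23} stress that the two variables need separately scaled steps, which our normalization provides. Chen et al.\ \cite{CSDL26} learn the threshold online for adversarial control of CVaR. The new ingredient in Algorithm~\ref{alg:main} is the search based on \eqref{eq:chord}. Each observation is used once and requires at most one gradient and two loss evaluations.
\end{rmk}

The proof rests on three lemmas. The first is a local version of the Dvoretzky--Kiefer--Wolfowitz inequality, proved in the appendix. Put
\[
x_0:=4\log(1/\delta)=4\alpha n\eps^2.
\]

\begin{lem}[Good reference sample]\label{lem:ref}
Let $\eps\le1/32$. With probability at least $1-4e^{-x_0}$:
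\begin{itemize}
\item[(a)] for all $v\ge\widehat V_{3\alpha/2}$, we have $S(v)\le2\alpha$ and $|\widehat S(v)-S(v)|\le8\alpha\eps$;
\item[(b)] for $u\in\{\alpha,3\alpha/2\}$ and all $v<\widehat V_u$, we have $S(v)\ge u-8\alpha\eps$.
\end{itemize}
\end{lem}

The second shows that the search succeeds.

\begin{lem}[Locating a threshold]\label{lem:search}
Assume $\A(1)$. There is an absolute constant $\kappa\ge10$ with the following property. If $\kappa\eps\le1/4$, then with probability at least $1-23e^{-x_0}$ the final value of $a$ satisfies $\sup_w\PP\{\ell(w;Z)>a\}\le4\alpha$, and $[a-6,a+1]$ contains a $\beta$-optimal threshold for some $\beta$ with $|\beta-\alpha|\le\kappa\alpha\eps$.
\end{lem}
\begin{proof}
Condition on a first sample for which Lemma~\ref{lem:ref} holds. The initial value of $a$, and every threshold $v$ queried later, is at least $\widehat V_{3\alpha/2}+1$. For such $v$, Lemma~\ref{lem:tail} gives
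\[
\PP\{\ell(w;Z)>v\}\le S(v-1)+2\alpha\le4\alpha\qquad\text{for all }w\in\W.
\]
This proves the first claim, and shows that Lemma~\ref{lem:run}(c) applies to every query.

Let $\phi$ be minus the right derivative of $\Phi$; it is nonincreasing. If $w_v$ attains $\Phi(v)$, then $\Phi\le H(w_v,\cdot)$ with equality at $v$. Comparing one-sided derivatives gives
\[
\PP\{\ell(w_v;Z)>v\}\le\phi(v)\le\PP\{\ell(w_v;Z)\ge v\}.
\]
By Lemma~\ref{lem:tail}, it follows that
\begin{equation}\label{eq:phi}
S(v+s)-2\alpha/s^2\le\phi(v)\le S(v-2s)+2\alpha/s^2,\qquad1\le s\le1/\eps.
\end{equation}
We show that the search maintains
\begin{equation}\label{eq:inv}
\phi(a-6)\ge\alpha(1-\kappa\eps),\qquad\phi(b)\le\alpha(1+\kappa\eps).
\end{equation}
Taking $s=\eps^{-1/2}=R/2$ in \eqref{eq:phi} and using Lemma~\ref{lem:ref}, we get
\[
\phi(\widehat V_\alpha-R)\ge\alpha(1-10\eps),\qquad\phi(\widehat V_\alpha+R)\le\alpha(1+10\eps).
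\]
Taking $s=4$ gives $\phi(\widehat V_{3\alpha/2}-5)\ge3\alpha/2-8\alpha\eps-\alpha/8>\alpha$. Initially $b\ge\widehat V_\alpha+R$, so \eqref{eq:inv} holds at the start, whichever term defines $a$.

At stage $j$ we have $b-a=(3/2)^j$. Condition on the earlier data, and apply Lemma~\ref{lem:run}(c) to both runs with $x=jx_0$. Each estimate has error
\[
\lesssim\alpha\eps+\frac{jx_0}{\eps T_j}\lesssim j^3\alpha\eps\lesssim\alpha\eps\,(v''-v'),
\]
because $v''-v'=(3/2)^j/3$ and $\sup_jj^3(2/3)^j<\infty$. By \eqref{eq:chord} and Lemma~\ref{lem:ref}(a), the statistic in step 4 thus differs from $\int_{v'}^{v''}\phi$ by at most $\kappa\alpha\eps(v''-v')$, for an absolute $\kappa\ge10$. If the algorithm sets $a=v'$, then $\phi(v'-6)\ge\phi(v')\ge\alpha(1-\kappa\eps)$. If it sets $b=v''$, then $\phi(v'')\le\alpha(1+\kappa\eps)$. So \eqref{eq:inv} is preserved. The total failure probability is at most $4e^{-x_0}+18\sum_{j\ge1}e^{-jx_0}\le23e^{-x_0}$.

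At the end $b=a+1$. Let $\beta$ be the point of $[\phi(a+1),\phi(a-6)]$ nearest to $\alpha$. By \eqref{eq:inv}, $|\beta-\alpha|\le\kappa\alpha\eps$. The right derivative of the convex function $\beta v+\Phi(v)$ is nonpositive at $a-6$ and nonnegative at $a+1$. This function therefore has a global minimizer in $[a-6,a+1]$.
\end{proof}

The third lemma, also proved in the appendix, bounds the cost of returning to level $\alpha$.

\begin{lem}[Changing the risk level]\label{lem:level}
Assume $\A(1)$. If $k\ge1$ and $|\beta-\alpha|\le k\alpha\eps\le\alpha/4$, then for every $w\in\W$,
\[
\Ex_\alpha(w)\le\tfrac54\,\Ex_\beta(w)+k\eps\,(6+2\Lambda).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa\eps>1/4$, both claims follow with $\beta=\alpha$ from the bound $\Ex_\alpha\le3$ in Lemma~\ref{lem:tail}. Otherwise, take $\beta$ and a $\beta$-optimal threshold $v^*\in[a-6,a+1]$ from Lemma~\ref{lem:search}. Conditionally on the first two samples, apply Lemma~\ref{lem:run}(a,b) to the last run, with $T=n$ and $x=x_0$. The total failure probability is at most $32e^{-x_0}=32\delta^4\le\delta$. On the good event, $Q\lesssim\alpha n$ and $M\lesssim\alpha n\eps$. Since $v^*\in K$, inequality \eqref{eq:key} gives
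\begin{equation}\label{eq:final}
0\le n\beta\,\Ex_\beta(\widehat w)\le\sum_t\langle\gamma_t,w_t-w^*\rangle+\sum_t(\alpha-\pi_t)(v_t-v^*)+9n|\beta-\alpha|\lesssim\alpha n\eps.
\end{equation}
As $\beta\ge3\alpha/4$, this proves (i). Lemma~\ref{lem:level} with $k=\kappa$ then gives (ii).
\end{proof}

We record one more consequence of the same event, in the case $\kappa\eps\le1/4$. By \eqref{eq:final} and Lemma~\ref{lem:run}(a), we have $-\sum_t(\alpha-\pi_t)(v_t-v^*)\lesssim\alpha n\eps$. Add this to the second bound of Lemma~\ref{lem:run}(a), taken at each of the points $v^*\pm1\in K$. The result is
\begin{equation}\label{eq:balance}
\Big|\sum_t\pi_t-\alpha n\Big|\lesssim\alpha n\eps,\qquad\text{and hence}\qquad\Big|\sum_tI_t-\alpha n\Big|\lesssim\alpha n\eps.
\end{equation}

\begin{rmk}[A fixed problem]
Let $v^\circ$ be an $\alpha$-optimal threshold. Applying \eqref{eq:key} at level $\alpha$ and using \eqref{eq:balance} gives, in the original units,
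\[
\Ex_\alpha(\widehat w)\lesssim\eps\,(G\Delta+|v^*-v^\circ|).
\]
If $v^\circ$ is unique, convexity of $\Phi$ forces $v^*\to v^\circ$ as $\beta\to\alpha$. For such a problem, the term $\Lambda\eps$ can be replaced by $o(\eps)$ as $n\to\infty$. The hard problems in the next section vary with $n$.
\end{rmk}

\subsection{Optimality of the guarantees}\label{sec:lower}

We return to the original units. Let $\Xi\ge0$ be an integrable random variable, and let $0\le\bar B<\infty$. Denote by $\mathcal P(\Xi,\bar B)$ the class of problems as in Section~\ref{sec:prelim} whose spread is at most $\bar B$ and whose gradients satisfy
\[
\PP\{\xi_w>s\}\le\PP\{\Xi>s\}\qquad\text{for all }w\in\W,\ s\ge0.
\]
Let $G_\Xi$ be the infimum of those $G$ for which the inequality in $\A(G)$ holds with $\Xi$ in place of $\xi_w$. Put $\Lambda_\Xi:=C_{\alpha\eps}[\min\{\Delta\Xi,\bar B\}]$. We exclude the trivial case $\Xi=0$, so that $G_\Xi>0$. On this class, Theorem~\ref{thm:main} with $G=2G_\Xi$ gives $\Ex_\alpha(\widehat w)\lesssim(G_\Xi\Delta+\Lambda_\Xi)\eps$. Both terms are necessary for every choice of $\Xi$ and $\bar B$.

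\begin{thm}\label{thm:lower}
Let $\W=[-\Delta/2,\Delta/2]$. Let $\widehat w$ be the output of any learner, possibly randomized, that observes $3n$ independent loss functions in full.
\begin{itemize}
\item[(i)] For each $0<G<G_\Xi$, there is a problem in $\mathcal P(\Xi,0)$ on which, with probability greater than $\delta$,
\[
\Ex_\beta(\widehat w)\ge G\Delta\eps/30\qquad\text{for all $\beta$ with }|\beta-\alpha|\le\alpha/2.
\]
\item[(ii)] There is a problem in $\mathcal P(\Xi,\bar B)$ on which, with probability greater than $\delta$,
\[
\Ex_\beta(\widehat w)\ge\Lambda_\Xi\,\eps/80\qquad\text{for all $\beta$ with }|\beta-\alpha|\le\alpha\eps/18.
\]
\end{itemize}
In both cases the losses are nonnegative and affine in $w$.
\end{thm}
\begin{proof}
In each case we construct two laws $P_+$ and $P_-$ with $\mathrm{KL}(P_+\|P_-)\le\alpha\eps^2/12$. Under $P_\pm$, the function $w\mapsto\beta C_\beta(w)$ will be affine with slope $\pm\mu$, for all the stated $\beta$.

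The divergence between the two samples is then at most $\frac14\log(1/\delta)$. The Bretagnolle--Huber inequality \cite{BH79} states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Hence either $\{\widehat w\ge0\}$ under $P_+$, or $\{\widehat w<0\}$ under $P_-$, has probability at least $\delta^{1/4}/4$. This exceeds $\delta$ because $\delta\le1/8$. On that event,
\begin{equation}\label{eq:wrong}
\beta\,\Ex_\beta(\widehat w)\ge\mu\Delta/2.
\end{equation}

(i) We place an ordinary risk minimization problem inside the tail, as in \cite{LCDS20,M26}. Put $\tau=G/\eps$. Let $\xi=\theta\,\Xi\,\one\{\Xi>G\}$, where $\theta$ is an independent Bernoulli variable. Since $G<G_\Xi$, we can choose its mean so that
\[
\E[\xi\min\{\xi,\tau\}]=\alpha G^2/2.
\]
It follows that $\PP\{\xi>0\}\le\alpha/2$. Given $\xi$, let $\sigma\in\{-1,1\}$ have mean $\pm m$ under $P_\pm$, where $m=\frac15\min\{\xi/\tau,1\}$. Take the loss $\xi(\Delta/2+\sigma w)$.

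This loss is nonnegative, and is positive with probability at most $\alpha/2$. So the problem lies in $\mathcal P(\Xi,0)$, and $\beta C_\beta(w)=\E\ell(w;Z)$ for $\beta\ge\alpha/2$. Thus $\mu=\E[\xi m]=\alpha G\eps/10$. Finally,
\[
\mathrm{KL}(P_+\|P_-)=\E\Big[m\log\frac{1+m}{1-m}\Big]\le4\,\E m^2\le\frac{2\alpha\eps^2}{25}\le\frac{\alpha\eps^2}{12}.
\]
Now \eqref{eq:wrong} and $\beta\le3\alpha/2$ give the claim.

(ii) Here the two laws have the same distribution of gradients. They differ in whether a group of steep losses belongs to the tail. Put $h=\alpha\eps/18$. Let $\xi=V_U[\min\{\Xi,\bar B/\Delta\}]$ with $U$ uniform on $(0,\alpha\eps)$, so that $\Delta\xi\le\bar B$ and $\Delta\E\xi=\Lambda_\Xi$. Independently of $\xi$, draw one of four types:
\[
\begin{array}{c|c|c|c}
\text{type}&\text{loss}&\text{probability under }P_-&\text{probability under }P_+\\\hline
1&\bar B+\xi(\Delta/2-w)&h/2&h/2\\
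2&\bar B&\alpha+h/2&\alpha-5h/2\\
3&\bar B/2+\xi w&h&h\\
4&0&1-\alpha-2h&1-\alpha+h
\end{array}
\]
For every $w$, each possible loss of one type is at least each possible loss of the next type. The loss is nonnegative and exceeds $\bar B$ with probability at most $h/2$, so the spread is at most $\bar B$. Also
\[
\PP\{\xi_w>s\}=\tfrac32h\,\PP\{\xi>s\}\le\alpha\eps\,\PP\{\xi>s\}\le\PP\{\Xi>s\}.
\]
Both problems therefore lie in $\mathcal P(\Xi,\bar B)$.

Let $|\beta-\alpha|\le h$. Under $P_-$, types 1 and 2 have total mass $\alpha+h$, so the upper $\beta$-tail contains all of type 1 and none of type 3. Under $P_+$, types 1 to 3 have total mass $\alpha-h$, so the tail contains all of them. The slope of $\beta C_\beta$ is thus $\pm\mu$ with $\mu=h\E\xi/2$. Bounding the divergence by the $\chi^2$ divergence,
\[
\mathrm{KL}(P_+\|P_-)\le\frac{9h^2}{\alpha+h/2}+\frac{9h^2}{1-\alpha-2h}\le\frac{27h^2}{\alpha}=\frac{\alpha\eps^2}{12}.
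\]
Now \eqref{eq:wrong} reads $\beta\Ex_\beta(\widehat w)\ge\alpha\eps\Lambda_\Xi/72$, and $\beta\le19\alpha/18$ gives the claim.
\end{proof}

For a class of problems, define the \emph{minimax excess CVaR} as the infimum of those $r$ for which some learner guarantees $\PP\{\Ex_\alpha(\widehat w)>r\}\le\delta$ throughout the class. We have shown that it has order $(G_\Xi\Delta+\Lambda_\Xi)\eps$ on $\mathcal P(\Xi,\bar B)$. Moment classes follow by a short calculation.

\begin{cor}\label{cor:moments}
Let $1\le p\le\infty$, $\lambda>0$ and $0\le\bar B\le\infty$. Consider all problems with $\sup_w\|\xi_w\|_{L^p}\le\lambda$ and spread at most $\bar B$, and put $\lambda_\alpha=\lambda\alpha^{-1/p}$. Up to absolute constants, the minimax excess CVaR is
\[
\lambda_\alpha\Delta\,\eps^{\min\{1,\,2-2/p\}}+\min\big\{\bar B\eps,\ \lambda_\alpha\Delta\,\eps^{1-1/p}\big\}.
\]
Algorithm~\ref{alg:main} with $G=\lambda_\alpha\eps^{\min\{0,\,1-2/p\}}$ attains it simultaneously for all $\bar B$.
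\end{cor}
\begin{proof}
The integrand in $\A(G)$ is at most $\xi_w^p(G/\eps)^{2-p}$ if $p\le2$, and at most $\xi_w^pG^{2-p}$ if $2\le p<\infty$. It vanishes if $p=\infty$. In each case the stated $G$ satisfies $\A(G)$. H\"older's inequality gives $C_{\alpha\eps}[\xi_w]\le\lambda(\alpha\eps)^{-1/p}$, so $\Lambda\le\min\{\bar B,\lambda_\alpha\Delta\eps^{-1/p}\}$. Theorem~\ref{thm:main} yields the upper bound.

For the lower bound, let $\Xi$ equal $\lambda q^{-1/p}$ with probability $q$, and zero otherwise. Substitution in the tail condition shows that $q=\alpha$ gives $G_\Xi\ge\lambda_\alpha$, and that $q=\alpha\eps^2$ gives $G_\Xi\ge\lambda_\alpha\eps^{1-2/p}$. The choice $q=\alpha\eps$ gives $\Lambda_\Xi=\min\{\bar B,\lambda_\alpha\Delta\eps^{-1/p}\}$. Apply Theorem~\ref{thm:lower} to these three envelopes, replacing $\bar B$ by $\lambda_\alpha\Delta\eps^{-1/p}$ if it is infinite.
\end{proof}

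Take $p=2$ and $\bar B=\infty$, so that $G=\lambda/\sqrt\alpha$. Theorem~\ref{thm:main}(i) achieves error of order $G\Delta\eps$ by allowing the level to move by $c\alpha\eps$. By Theorem~\ref{thm:lower}(ii), any learner whose level may move by only $\alpha\eps/18$ has worst-case error of order at least $G\Delta\sqrt\eps$. Together with Theorem~\ref{thm:lower}(i), this shows that both tolerances in Theorem~\ref{thm:main}(i) have the right order.

\subsubsection{Comparison of excess CVaR bounds}\label{sec:compare}

For a $\lambda$-Lipschitz loss, the bound of \cite[Thm.~4]{HH20} has order
\[
\frac1\alpha\Big(\bar\sigma_\alpha+\rho\,\bar V_{\alpha/2}+\sqrt{(\lambda^2+1)(\Delta^2+\bar V_\alpha^2)}\Big)\sqrt{\frac{\log(1/\delta)}{n}}.
\]
Here $\bar\sigma_\alpha^2$ bounds the variance of the tail part of the loss, and $\bar V_u=\sup_wV_u(w)$. The factor $\rho$ is the ratio of the upper and lower growth constants of the distribution function near the quantile. Under the same assumptions, Theorem~\ref{thm:main} gives
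\[
C_\alpha(\widehat w)-C_\alpha^*\lesssim\lambda\Delta\sqrt{\frac{\log(1/\delta)}{\alpha n}}.
\]
Compared with \cite{LCDS20}, this special case removes the bound on the loss and the extra logarithmic factors, and holds with high probability.

For Lipschitz constants with $L^2$ norm $\lambda$, Meng and Gower \cite[Thm.~1]{MG23} obtain, after tuning, an expected error of order $(\lambda\Delta+|v_0-v^\circ|)/(\alpha\sqrt n)$. Here $v_0$ is the initial threshold and $v^\circ$ an optimal one, and their distance is not controlled by $\lambda$ and $\Delta$. Corollary~\ref{cor:moments} shows that no method can simply drop such a term. The best possible replacement, at confidence $1-\delta$, is $\min\{B\eps,\lambda\Delta\sqrt{\eps/\alpha}\}$.

Mulumudi et al.\ \cite[Thm.~3.2]{MMAR26} assume that the loss has a bounded moment of order $p\in(1,2)$. They state the rate $\alpha^{-1}((d\log n+\log(1/\delta))/n)^{1-1/p}$ for classes of pseudo-dimension $d$. Their setting does not require convexity. In ours the dimension is absent, and the loss needs only a first moment.

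As an example, consider squared-error regression with Gaussian inputs and independent noise of finite variance. This case appears in the experiments of \cite{HH20} but lies outside their theorem: the gradients are unbounded, and the loss may have infinite variance. Corollary~\ref{cor:moments} applies with $p=2$.

\subsection{Learning with an unknown gradient scale}\label{sec:adapt}

The last run of Algorithm~\ref{alg:main} can certify its own output. Choosing a tuning parameter by an observable certificate, at doubly logarithmic cost, is an idea of Carmon and Hinder \cite{CH22}.

Let $\mathcal G$ be a set of $N$ candidate values of $G$. Replace $\delta$ by $\delta/N$ in the definitions of $\eps$, $x_0$, $\A(\cdot)$ and $\Lambda$, and assume that still $\eps\le1$. Run Algorithm~\ref{alg:main} for all $G\in\mathcal G$ in parallel on the same data. Accept a candidate if its last run, in its own normalized units, satisfies
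\[
Q\le c_0\alpha n\qquad\text{and}\qquad\Big|\sum_tI_t-\alpha n\Big|\le c_0\alpha n\eps.
\]
Return the output of the smallest accepted candidate, or $w_0$ if there is none.

\begin{thm}\label{thm:adapt}
There are absolute constants $c_0$ and $c$ for which the following holds. If $\A(G_*)$ is true for some $G_*\in\mathcal G$, then with probability at least $1-\delta$ the returned point satisfies both conclusions of Theorem~\ref{thm:main}, with $G_*$ in place of $G$ and $\log(N/\delta)$ in place of $\log(1/\delta)$.
\end{thm}
\begin{proof}
By the last claim of Lemma~\ref{lem:tail}, we may assume that $\eps$ is smaller than any prescribed absolute constant. Work on the good event from the proof of Theorem~\ref{thm:main} for the candidate $G_*$. Require also that Lemma~\ref{lem:run}(a), with $x=x_0$, holds for the last run of every candidate $G\le G_*$. That lemma applies because $\A(G_*/G)$ holds in the units of $G$. The failure probability is at most $(32+9N)(\delta/N)^4\le\delta$.

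Choose $c_0$ larger than the constants in \eqref{eq:balance} and in the bound $Q\lesssim\alpha n$. Then $G_*$ is accepted, so the selected candidate satisfies $G\le G_*$. For its last run, acceptance gives $M\lesssim\alpha n\eps$. Set $\beta:=n^{-1}\sum_t\pi_t$. Acceptance and Lemma~\ref{lem:run}(a) give $|\beta-\alpha|\lesssim\alpha\eps$. Since $\sum_t(\beta-\pi_t)=0$, we may replace $v^*$ by $v_1$ in \eqref{eq:key}, even if $v^*$ lies outside $K$. Therefore
\[
n\beta\,\Ex_\beta(\widehat w)\le\sum_t\langle\gamma_t,w_t-w^*\rangle+\sum_t(\alpha-\pi_t)(v_t-v_1)+9n|\beta-\alpha|\lesssim\frac{G_*}{G}\,\alpha n\eps.
\]
Multiplying by $G\Delta$ restores the original units and proves (i). Lemma~\ref{lem:level}, in the units of $G_*$, gives (ii).
\end{proof}

A dyadic grid on $[G_{\min},G_{\max}]$ has $N\le2+\log_2(G_{\max}/G_{\min})$ points, so the cost is doubly logarithmic in the range. It is only a constant factor when $\delta\le1/N$.

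\section{Future directions}

Three questions remain. First, we do not know whether the $\log N$ term in Theorem~\ref{thm:adapt} can be removed. Second, our condition controls only the norm of the gradient. For the ordinary risk, finer information about the noise separates the cost of confidence from its total magnitude \cite{L25,Z26}, and a similar refinement may be possible for both terms of \eqref{eq:rate}. Third, we have not optimized constants or run experiments. It would be useful to learn at which sample sizes the threshold search improves on a plain empirical quantile.

\appendix
\section{Technical appendix}

\paragraph{Standard inequalities}
Let $X_1,\dots,X_T$ be adapted, with $|X_t|\le1$. Since $e^y\le1+y+y^2$ for $y\le1$, the exponentials of the partial sums of $X_t-\E_tX_t-\E_tX_t^2$ form a supermartingale. Markov's inequality gives a form of Freedman's inequality \cite{F75}: with probability at least $1-e^{-x}$,
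\begin{equation}\label{eq:mart}
\sum_t(X_t-\E_tX_t)\le\sum_t\E_tX_t^2+x.
\end{equation}
If $0\le X_t\le1$, apply this to $-X_t/2$ and to $X_t$. Each of the following then holds with probability at least $1-e^{-x}$:
\begin{equation}\label{eq:mult}
\sum_t\E_tX_t\le2\sum_tX_t+4x,\qquad\sum_tX_t\le2\sum_t\E_tX_t+4x.
\end{equation}
Next, let $\mathcal Y$ be a closed convex set of diameter at most $r$. Let $y_1\in\mathcal Y$ and $y_{t+1}=\Pi_{\mathcal Y}(y_t-\eps s_t)$, for arbitrary vectors $s_t$. Expanding $\|y_{t+1}-y\|^2\le\|y_t-\eps s_t-y\|^2$ and summing gives the regret bound \cite{Z03}
\begin{equation}\label{eq:ogd}
\sum_t\langle s_t,y_t-y\rangle\le\frac{r^2}{2\eps}+\frac\eps2\sum_t\|s_t\|^2\qquad\text{for all }y\in\mathcal Y.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:ref}]
Represent the reference losses as $V_{U_i}(w_0)$, with $U_i$ independent and uniform on $(0,1)$. Then $n\widehat S(v)=m(S(v))$, where $m(t):=\#\{i:U_i<t\}$. By Bernstein's inequality, with probability at least $1-2e^{-x_0}$,
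\[
|m(2\alpha)-2\alpha n|\le\sqrt{4\alpha nx_0}+x_0\le5\alpha n\eps,
\]
and then $m(2\alpha)\le3\alpha n$. Given $m(2\alpha)$, the points below $2\alpha$ are independent and uniform on $(0,2\alpha)$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{M90} states that an empirical distribution function of $k$ independent points is uniformly within $\sqrt{x/(2k)}$ of its mean, with probability at least $1-2e^{-x}$. Thus, outside a further event of probability $2e^{-x_0}$,
\[
\sup_{0\le t\le2\alpha}\Big|m(t)-\frac{t}{2\alpha}m(2\alpha)\Big|\le\sqrt{3\alpha nx_0/2}\le3\alpha n\eps.
\]
Together these give $|m(t)/n-t|\le8\alpha\eps\le\alpha/4$ for all $t\in[0,2\alpha]$.

If $S(v)>2\alpha$, then $\widehat S(v)\ge m(2\alpha)/n\ge7\alpha/4$, so $v<\widehat V_{3\alpha/2}$. This proves (a). For (b), note that $v<\widehat V_u$ implies $\widehat S(v)>u$. Either $S(v)>2\alpha>u$, or $S(v)\ge\widehat S(v)-8\alpha\eps>u-8\alpha\eps$.
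\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Put $v_-=V_{3\alpha/2}(w_0)-3$ and $v_+=V_{\alpha/2}(w_0)+3$, so that $v_+-v_-=B+6$. Since $\eps\le1/4$, Lemma~\ref{lem:tail} applies with $s=3$. For every $w\in\W$ and every $v<v_-$, it gives
\[
\PP\{\ell(w;Z)>v_+\}\le\frac\alpha2+\frac{2\alpha}9<\frac{3\alpha}4,\qquad\PP\{\ell(w;Z)>v\}\ge\frac{3\alpha}2-\frac{2\alpha}9>\frac{5\alpha}4.
\]
Hence $V_u(w)\in[v_-,v_+]$ for all $u$ in the interval $\mathcal I$ with endpoints $\alpha$ and $\beta$. Let $X_w$ be the projection of $\ell(w;Z)$ onto $[v_-,v_+]$. Then $V_u[X_w]=V_u(w)$ for $u\in\mathcal I$.

Let $w'$ minimize $C_\alpha$, and put $Y=|X_w-X_{w'}|$. By \eqref{eq:diff},
\[
Y\le6+\min\{\xi_w,B\}+\min\{\xi_{w'},B\}.
\]
With $h=k\alpha\eps$, it follows that $C_h[Y]\le C_{\alpha\eps}[Y]\le6+2\Lambda$.

Set $y=V_h[Y]\ge0$ and $X'=X_{w'}+[Y-y]_+$. Then $X_w\le X'+y$ and $X'\ge X_{w'}$, so
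\[
V_u[X_w]-V_u[X_{w'}]\le y+\big(V_u[X']-V_u[X_{w'}]\big).
\]
The term in parentheses is nonnegative, and its integral over $u\in(0,1)$ equals $\E[Y-y]_+$. The same argument applies with $w$ and $w'$ exchanged. Since $\mathcal I$ has length at most $h$,
\[
\Big|\int_{\mathcal I}\big(V_u(w)-V_u(w')\big)\,du\Big|\le hy+\E[Y-y]_+=h\,C_h[Y]\le h(6+2\Lambda).
\]
Finally, \eqref{eq:cvar} gives
\[
\alpha\,\Ex_\alpha(w)=\beta\big(C_\beta(w)-C_\beta(w')\big)+\int_\beta^\alpha\big(V_u(w)-V_u(w')\big)\,du\le\beta\,\Ex_\beta(w)+h(6+2\Lambda).
\]
Dividing by $\alpha$ completes the proof.
\end{proof}

\end{document}
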